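# Instance-optimal quantum estimation of the $L_2$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar (2026) showed that estimating the collision probability $\|\mu\|_2^2$ within a factor $1\pm\varepsilon$ takes $\Theta(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$ samples at every distribution $\mu$, where $t_\mu=\|\mu\|_3^3/\|\mu\|_2^4-1$. We solve the same problem for quantum algorithms that can run the sampler and its inverse. Up to absolute constants, the query complexity at $\mu$ is

$$\frac{\sqrt{t_\mu}}{\varepsilon}+\min\Big\{\frac1\varepsilon,\frac1{\sqrt\varepsilon\|\mu\|_2}\Big\}+\Big(\frac1{\varepsilon\|\mu\|_2^2}+\sum_i\frac{\mu(i)^2}{(\mu(i)^2+\varepsilon\|\mu\|_2^2)^2}\Big)^{1/3}.$$

One algorithm attains this bound in expectation with no prior information about $\mu$. No correct algorithm does better, even one designed for the exact multiset of masses of $\mu$.

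## 1 Introduction

The collision probability $\|\mu\|_2^2$ determines the Rényi entropy of order two and underlies the standard uniformity testers. Batu and Canonne [BC17] showed how to estimate it over an unknown domain. Adar [Ada26], answering a question of Batu, found its sample complexity at each individual distribution:

$$N(\mu,\varepsilon)=\frac1{\varepsilon\|\mu\|_2}+\frac{t_\mu}{\varepsilon^2},\qquad t_\mu=\frac{\|\mu\|_3^3}{\|\mu\|_2^4}-1.$$

The main difficulty there is that the algorithm needs an *advice*, an upper bound on $t_\mu$, and must find it within the optimal budget.

When samples come from a circuit, a quantum computer can run that circuit coherently and in reverse. This gives a quadratic speedup for estimating means [KO23] and for distinguishing two known distributions [Bel19]. For collision problems it turns square roots into cube roots [BHT98, AS04].

For $\|\mu\|_2^2$ over $d$ elements, Li and Wu [LW19], building on Montanaro [Mon16], proved the bounds $\tilde O(d^{1/3}/\varepsilon^2)$ and $\Omega(d^{1/3}/\varepsilon^{1/6})$. Later work on Rényi entropies includes [WZL24, XGL26, Xio26], and [ACG26] counts collisions with a quantum walk. The results closest to ours concern uniform distributions. Belovs and Rosmanis [BR20] showed that distinguishing support size $d$ from $(1+\varepsilon)d$ in a large universe takes $\Theta(d^{1/3}/\varepsilon^{2/3})$ state preparations for $\varepsilon\ge1/d$. Canonne, Kothari and O'Donnell [CKO25] test uniformity at total-variation distance $\sqrt\varepsilon$ with $O(\min\{d^{1/3}/\varepsilon^{2/3},\sqrt{d/\varepsilon}\})$ queries. We know of no earlier quantum bound for $\|\mu\|_2^2$ that is tight at every distribution.

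Applying the two known speedups to the two terms of $N$ suggests the answer $(\varepsilon\|\mu\|_2)^{-2/3}+\sqrt{t_\mu}/\varepsilon$. This turns out to be an upper bound, but it can be too large by a polynomial factor. The correct answer is the expression in the abstract, which we denote by $Q(\mu,\varepsilon)$.

**Theorem 1.1** (Short form of Lemma 4.9). *For every $0<\varepsilon\le1/4$ and $0<\eta\le1/3$ there is a quantum algorithm that, for every $\mu$, returns a number in $(1\pm\varepsilon)\|\mu\|_2^2$ with probability at least $1-\eta$. It makes $O(Q(\mu,\varepsilon)\log\eta^{-1})$ queries in expectation.*

**Theorem 1.2** (Short form of Lemma 4.13). *Fix $\mu$ and $0<\varepsilon\le1/4$. Every quantum algorithm that is correct with probability $2/3$ on all inputs makes $\Omega(Q(\mu,\varepsilon))$ queries in expectation on some oracle for a relabelling of $\mu$.*

Comparison up to relabelling is a standard benchmark for symmetric problems [VV16, GKN20]. The classical lower bound of [Ada26] holds even with known labels. In the quantum setting, the relabelling cannot be dropped.

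**Theorem 1.3.** *There are labelled distributions $\mu$ and accuracies $\varepsilon$, with $Q(\mu,\varepsilon)$ arbitrarily large, for which some algorithm that is correct on all inputs makes only $O(Q(\mu,\varepsilon)^{6/7})$ expected queries on every oracle for $\mu$.*

Substituting into $Q$ gives the following consequences.

- At every instance, $\Omega(N^{1/2})\le Q\le O(N^{2/3})$, and both ends are attained.
- For the uniform distribution on $d$ elements, $Q=\Theta(\min\{d^{1/3}/\varepsilon^{2/3},\sqrt{d/\varepsilon}\})$.
- The maximum of $Q$ over supports of size at most $d$, for $d\ge2$, is $\Theta(d^{1/3}/\varepsilon^{2/3}+d^{1/4}/\varepsilon)$. The second term is attained by giving one element mass $1/\sqrt d$ and spreading the rest evenly.
- The magnitudes of $\|\mu\|_2$ and $t_\mu$ do not determine $Q$. Give one element mass $a$, spread the rest evenly over either $a^{-3}$ or $a^{-2}$ elements, and let $\varepsilon=a^{1/4}$. Both distributions have $\|\mu\|_2=\Theta(a)$ and $t_\mu=\Theta(1/a)$. Their complexities are $\Theta(a^{-3/4})$ and $\Theta(a^{-5/6})$, respectively.

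Our results count queries and do not bound the number of other gates. Unlike the estimator of [Ada26], ours is not claimed to be unbiased.

## 2 Preliminaries

All distributions have finite support. We write $\mu_A$ for $\mu$ conditioned on $A$, and $e_i$ for the point mass at $i$. Inner products are conjugate-linear in the first argument. All implicit constants are absolute.

**Oracles.** We use the purified, or "source code", model [KO23, CKO25]. An *oracle* for a distribution $\mu$ on $[L]$ is a unitary $U$ on $\mathbb C^L\otimes\mathcal G$ such that

$$U|0\rangle=\phi=\sum_i|i\rangle\otimes x_i,\qquad\|x_i\|^2=\mu(i).$$

The finite-dimensional space $\mathcal G$ holds arbitrary garbage. A *query* is a controlled application of $U$ or $U^*$.

An algorithm may depend on $L$ and $\dim\mathcal G$, may measure, and may stop adaptively. We allow separable workspaces. This is harmless: after a bounded number of queries the state is a polynomial in the entries of $U$ and $U^*$, so it lies in a fixed finite-dimensional subspace.

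**Estimators.** An *$\varepsilon$-estimator* returns a number in $(1\pm\varepsilon)\|\nu\|_2^2$ with probability at least $2/3$, on every oracle for every $\nu$. Two distributions, possibly on different label sets, are *congruent* if they have the same multiset of nonzero masses. The *cost at $\mu$* of an estimator is the supremum of its expected number of queries over all oracles for distributions congruent to $\mu$.

**Parameters.** Put

$$P=\|\mu\|_2^2,\qquad\sigma^2=\sum_i\mu(i)(\mu(i)-P)^2=t_\mu P^2,\qquad S(\tau)=\sum_i\frac{\mu(i)^2}{(\mu(i)^2+\tau^2)^2}.$$

For $\tau=\sqrt{\varepsilon P}$ we have

$$Q=\frac\sigma{\tau^2}+\min\Big\{\frac P{\tau^2},\frac1\tau\Big\}+\big(\tau^{-2}+S(\tau)\big)^{1/3}.\tag{1}$$

Changing $\tau$ by a constant factor changes each term by at most a constant factor. Since $p/(p^2+\tau^2)^2\le\tau^{-3}$ for all $p\ge0$, we have $S(\tau)\le\tau^{-3}$. Also $\|\mu\|_3^{3/2}\le\sigma+P$.

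**Standard algorithms.** Each of the following succeeds with any desired constant probability.

- Amplitude estimation [BHMT02] finds the square root of a circuit's success probability within $\pm\tau$, with $O(1/\tau)$ uses of the circuit and its inverse.
- A Fourier measurement of $K^{-1/2}\sum_{k<K}e^{\mathrm ik\alpha}|k\rangle$ finds $\alpha$ modulo $2\pi$ within $O(1/K)$.
- For fixed $k$, Ambainis's algorithm [Amb07] finds $k$ equal entries in a string of length $n$, if they exist, with $O(n^{k/(k+1)})$ queries to the string.

## 3 Non-technical overview

Section 4 states the main lemmas, and the later sections prove them. A technical lemma is proved at the end of the section that uses it.

**Upper bound.** We give each label its own register, prepare a state in it, and multiply that state by $e^{\mathrm ik\mu(i)^2}$. The phases multiply to $e^{\mathrm ikP}$, and phase estimation recovers $P$. A composition lemma lets us design the procedure for one label at a time, with costs that add in squares.

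Two kinds of state are useful. A *table* holds a Poisson number of coherent samples. It is cheap to prepare, but applying the phase to it is expensive for a heavy label. A *pointer* is a Gaussian wave packet that records $\mu(i)$ to within $\tau$. It suits heavy labels, but preparing one for every label costs $1/\tau$.

When $P\ge\tau$ we can afford pointers everywhere. Otherwise we coherently *flag* the heavy labels and give pointers only to those. An exact polynomial identity flags all mass scales at once, which avoids logarithmic losses. Counting flags also provides the advice.

**Lower bound.** The main term is $S(\tau)^{1/3}$. We delete a random set of elements and spread their mass over lighter elements. With random labels, the state of a $q$-query algorithm is a sum of components that each depend on $O(q)$ labels. We compare the two runs by applying a coupling of the two distributions to each of these coordinates. Each query then reduces the overlap of the runs only slightly. The argument needs no symmetry of $\mu$, whereas the proof for uniform distributions in [BR20] uses representations of the symmetric group.

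## 4 Technical overview

### 4.1 Elementary tools

The first lemma lets us ignore the cost of failed runs.

**Lemma 4.1.** *Suppose that with probability at least $0.95$ a procedure halts within $q\ge1$ queries with an output in an interval $I$. Without knowing $q$ or $I$, one can obtain an output in $I$ with probability at least $1-\eta$, using $O(q\log\eta^{-1})$ expected queries.*

**Lemma 4.2.** *Let $k\in\{2,3\}$ and $\theta\in[0,1]$, and put $w=\|\mu\|_k^k+\theta$. There is a procedure that, with probability at least $0.99$, makes $O(w^{-1/(k+1)})$ queries and returns a number in $[w,C_1w]$. Here $C_1$ is an absolute constant.*

For vectors $x,y\in\mathcal G$ we always write $p=\|x\|^2$, $p'=\|y\|^2$ and $\rho=\langle x,y\rangle$.

**Definition 4.3** (Motion). A *motion* assigns to each $x$ in the unit ball of $\mathcal G$ two piecewise continuous paths of vectors, $\psi_x(s)$ and $w_x(s)$. We require $\langle\psi_x,\psi_y\rangle$ to be continuous and piecewise $C^1$ in $s$, with

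$$\frac d{ds}\langle\psi_x,\psi_y\rangle=(\rho-p)\langle w_x,\psi_y\rangle+(\rho-p')\langle\psi_x,w_y\rangle.\tag{2}$$

Its *action* at $x$ is $p\int\|w_x(s)\|^2ds$. It *prepares* $\zeta_x$ if initially $\langle\psi_x,\psi_y\rangle=1$ for all $x,y$, and finally $\psi_x=\zeta_x$.

Three operations preserve (2). Motions can be concatenated when their inner products agree at the junction, and they can be run side by side in a direct sum. In both cases the actions add. One can also tensor $\psi_x$ and $w_x$ with a vector $f_x$ that does not depend on $s$. This multiplies the action by $\|f_x\|^2$.

**Lemma 4.4.** *For each label $i$, fix a motion of duration at most $4$ that prepares $\zeta^{(i)}_x$ with action $\mathcal A_i(x)$. Let $B\ge1$ and $0<\delta<1$. There is a unitary algorithm with $2\lceil20B/\delta^2\rceil$ queries whose output vector is within distance $\delta$ of $\bigotimes_i\zeta^{(i)}_{x_i}$, for every oracle with $\sum_i\mathcal A_i(x_i)\le B^2$.*

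### 4.2 Reference $\|\mu\|_2^2$-estimators

Here and in Section 4.3, $\tau\in(0,1]$ is an input, and each procedure succeeds with probability at least $0.99$.

**Lemma 4.5.** *Given $c\in[0,1]$ and $\hat\sigma\ge(\sum_i\mu(i)(\mu(i)-c)^2)^{1/2}$, one can estimate $P$ within $\pm\tau^2$ using $O(\hat\sigma/\tau^2+1/\tau)$ queries.*

**Lemma 4.6.** *Given $Y\ge\|\mu\|_3^3$ and $Z\ge\max\{1,S(\tau)\}$, one can estimate $P$ within $\pm\tau^2$ using $O(\sqrt Y/\tau^2+Z^{1/3})$ queries.*

### 4.3 Finding an advice

**Lemma 4.7.** *With $O(1/\tau)$ queries one can find $c$ and $\hat\sigma$ that satisfy the hypothesis of Lemma 4.5 and have $\hat\sigma\le\sigma+6\tau$.*

**Lemma 4.8.** *Let $\tau$ be a power of $1/2$. Given $Y\ge\|\mu\|_3^3$, one can find $Z$ with $\tau^{-2}+S(\tau)\le Z\le4(\tau^{-2}+S(\tau))$ using $O(\sqrt Y/\tau^2+\tau^{-2/3})$ queries.*

### 4.4 Top-level algorithm

**Lemma 4.9.** *Let $0<\varepsilon\le1/4$ and $0<\eta\le1/3$. On every oracle for every $\mu$, Algorithm 1 combined with Lemma 4.1 returns a number in $(1\pm\varepsilon)P$ with probability at least $1-\eta$. It makes $O(Q(\mu,\varepsilon)\log\eta^{-1})$ expected queries.*

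### 4.5 Lower bounds

Let $0<\varepsilon\le1/4$ and $\tau=\sqrt{\varepsilon P}$, and let $H=\{i:\mu(i)\ge6\tau\}$ be the set of heavy elements. Let $q_0$ be the cost at $\mu$ of any $\varepsilon$-estimator.

**Lemma 4.10.** *$q_0=\Omega(\sigma/\tau^2)$.*

**Lemma 4.11.** *If $\mu(H)\ge1/4$, then $q_0=\Omega(1/\tau)$.*

**Lemma 4.12.** *If $\mu(H)<1/4$, then $q_0=\Omega((\tau^{-2}+S(\tau))^{1/3})$.*

**Lemma 4.13.** *$q_0=\Omega(Q(\mu,\varepsilon))$.*

## 5 Elementary tools for the upper bound

*Proof of Lemma 4.1.* For $j\ge1$, team $j$ consists of $n_j=\lceil C(j+\log\eta^{-1})\rceil$ independent copies of the procedure, which take turns making queries. Once three quarters of them have halted, the team reports the median of their outputs.

Call a team *good* if at least four fifths of its copies would halt within $q$ queries with an output in $I$. For large $C$, Chernoff's bound shows that team $j$ is good except with probability $\eta8^{-j}$. A good team reports a number in $I$ within $n_jq$ queries.

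Interleave the teams so that team $j$ gets one of every $2^j$ queries, and return the first report. With probability at least $1-\eta$ all teams are good. The first good team is team $j$ with probability at most $8^{1-j}$. Hence the expected cost is at most $\sum_j8^{1-j}2^jn_jq=O(q\log\eta^{-1})$. ∎

*Proof of Lemma 4.2.* We use the doubling approach of [Mon16, LW19]. Queries to a string of $n$ independent samples can be simulated as in [Zha19]. Keep $n$ registers, initially in state $|0\rangle$. To query position $z$, apply $U$ to register $z$, add its label to the answer register, and apply $U^*$. After conjugation by $U^{\otimes n}$, this just reads the labels of $\phi^{\otimes n}$. The simulation is therefore exact.

For $n=4,8,16,\dots$, run Ambainis's algorithm on a fresh string. Stop when it finds $k$ verified equal entries, or when $n^k\theta\ge1$.

Let $n_0=w^{-1/k}$. For $\alpha<1$, the probability of stopping at some $n\le\alpha n_0$ is at most $\sum_{n\le\alpha n_0}n^k\|\mu\|_k^k\le2\alpha^k$, where the sum is over powers of two.

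The number of $k$-fold collisions has mean $\binom nk\|\mu\|_k^k$. Its variance is $O(\sum_{j=k}^{2k-1}(n\|\mu\|_k)^j)$, since only overlapping $k$-sets contribute and $\|\mu\|_j\le\|\mu\|_k$. Once $n/n_0$ exceeds a large constant, either $n^k\theta\ge1$, or Chebyshev's inequality gives a $k$-fold collision with probability $0.999$.

So, for suitable constants, the final $n$ lies in $[\alpha n_0,Cn_0]$ with probability $0.99$. Return $(C/n)^k$. The costs form a geometric series with sum $O(n_0^{k/(k+1)})$. ∎

The last step of the next proof is the catalyst argument of Belovs and Yolcu [BY23].

*Proof of Lemma 4.4.* Pad all motions to duration $4$. Suppressing their dependence on the label, put

$$\Psi=\bigotimes_i\psi_{x_i},\qquad\Xi=\sum_i|i\rangle\otimes x_i\otimes\Big(w_{x_i}\otimes\bigotimes_{j\ne i}\psi_{x_j}\Big),$$

where $w_{x_i}$ occupies the $i$th tensor position. Then $\int\|\Xi\|^2ds=\sum_i\mathcal A_i(x_i)$. Mark the objects belonging to a second oracle with primes. The product rule and (2) give

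$$\frac d{ds}\langle\Psi,\Psi'\rangle=\langle\Xi,(\phi'-\phi)\otimes\Psi'\rangle+\langle(\phi-\phi')\otimes\Psi,\Xi'\rangle.$$

Add a new orthogonal unit vector $\star$ to the space of $U$. The reflection $O=I-(\star-\phi)(\star-\phi)^*$ exchanges $\star$ and $\phi$. It is a fixed reflection conjugated by $1\oplus U$, so it costs two queries.

View $a=\Xi/\sqrt B$ and $b=\sqrt B\,\star\otimes\Psi$ as square-integrable functions of $s$. Let $\zeta=\Psi(4)$ and $v=\frac1{\sqrt2}\big((Oa+b)\oplus(a-Ob)\big)$. Integrating the last display, and then expanding $v$, gives

$$1-\langle\zeta,\zeta'\rangle=\langle a,(O-O')b'\rangle+\langle b,(O'-O)a'\rangle=\langle v,v'\rangle-\langle Ov,O'v'\rangle.$$

Thus, for a fixed unit vector $\xi$, the families $\xi\oplus Ov$ and $\zeta\oplus v$ have the same inner products. After enlarging the second summand, there is a unitary $W$, independent of the oracle, that maps the first family to the second. Under the hypothesis of the lemma, $\|v\|^2=\|a\|^2+\|b\|^2\le5B$.

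Let $n=\lceil20B/\delta^2\rceil$, and take $n$ copies of the first summand. In round $k=1,\dots,n$, apply $O$ to the last summand, and then apply $W$ to the $k$th and last summands. This maps

$$n^{-1/2}(\xi\oplus\dots\oplus\xi\oplus v)\quad\text{to}\quad n^{-1/2}(\zeta\oplus\dots\oplus\zeta\oplus v).$$

Replacing $v$ by $0$ at both ends causes an error of at most $2\sqrt{5B/n}\le\delta$. The start vector is then independent of the oracle, and the end vector is $\zeta$ tensored with a fixed unit vector. ∎

## 6 Reference $\|\mu\|_2^2$-estimators

We use five motions, each with $s\in[0,1]$.

**Tables.** For $m>0$, define the coherent state

$$\chi_x=e^{-mp/2}\bigoplus_{n\ge0}\sqrt{m^n/n!}\;x^{\otimes n},\qquad\text{so that}\qquad\langle\chi_x,\chi_y\rangle=e^{m(\rho-p/2-p'/2)}.$$

Let $\hat n$ multiply the $n$th summand by $n$, and put $\omega_x=(p+\hat n/m)\chi_x$. Then

$$\langle\omega_x,\chi_y\rangle=(p+\rho)\langle\chi_x,\chi_y\rangle,\qquad\langle\chi_x,\omega_y\rangle=(p'+\rho)\langle\chi_x,\chi_y\rangle,\qquad\|\omega_x\|^2=4p^2+p/m.\tag{3}$$

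- **(M1)** Let $\psi_x(s)$ be the table with parameter $sm$, and let $w_x=\frac m2\psi_x$. This prepares $\chi_x$ with action $m^2p/4$.
- **(M2)** Let $\psi_x=e^{\mathrm iskp^2}\chi_x$ and $w_x=-\mathrm ik\,e^{\mathrm iskp^2}\omega_x$. Equation (2) follows from (3), because $p'^2-p^2=(\rho^2-p^2)-(\rho^2-p'^2)$. The action is $k^2(4p^3+p^2/m)$.

**Pointers.** Let $\gamma_p(z)=(2\pi)^{-1/4}e^{-(z-p/\tau)^2/4}$, a unit vector in $L^2(\mathbb R)$.

- **(M3)** Let $\psi_x=\gamma_{sp}$ and $w_x=\tau^{-1}\partial_z\psi_x$, so that $\partial_s\psi_x=-pw_x$. The terms in (2) that contain $\rho$ cancel by integration by parts. This prepares $\gamma_p$ with action $p/(4\tau^2)$.
- **(M4)** Let $\psi_x=e^{\mathrm isk(p^2-2cp)}\gamma_p$ and $w_x=-2\mathrm ik(\tau z-c)\psi_x$. Since $\langle\gamma_p,\tau z\gamma_{p'}\rangle=\frac{p+p'}2\langle\gamma_p,\gamma_{p'}\rangle$, both sides of (2) equal $\mathrm ik(p'-p)(p+p'-2c)\langle\psi_x,\psi_y\rangle$. The action is $4k^2p((p-c)^2+\tau^2)$.

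**Flags.** Put $u=p/\tau$ and $\tilde x=x^{\otimes2}/\tau$, so that $\|\tilde x\|=u$. Define the unit vector

$$\varphi_x=\frac1{1+u^2}\big(1\oplus\sqrt2\,\tilde x\oplus u\tilde x\big).$$

Its last two summands are called *flagged*.

**Lemma 6.1** (Technical lemma). *For $0\le\theta\le\pi/2$ there is a motion **(M5)** from $\chi_x$ to $\chi_x\otimes(\cos\theta\oplus\sin\theta\,\varphi_x)$ with action at most*

$$\theta^2\Big(\frac{p^2}{m(p^2+\tau^2)^2}+\frac{5p^3}{\tau^4}\Big).$$

*Proof of Lemma 4.5.* Let $K=\lceil C/\tau^2\rceil$ for a large constant $C$. For $0\le k<K$, (M3) followed by (M4) prepares $e^{\mathrm ik(p^2-2cp)}\gamma_p$. The action summed over all labels is $O(\hat\sigma^2/\tau^4+1/\tau^2)$.

Run the algorithm of Lemma 4.4, with a small constant $\delta$, controlled on a uniform superposition of $k$. The result is within $\delta$ of

$$K^{-1/2}\sum_{k<K}e^{\mathrm ik(P-2c)}|k\rangle\otimes\bigotimes_i\gamma_{\mu(i)}.$$

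A Fourier measurement finds $P-2c$ modulo $2\pi$ within $\tau^2$. This suffices, because $c$ is known and $P\in[0,1]$. ∎

*Proof of Lemma 4.6.* Take $m=Z^{1/3}$, and take $K$ as above. Run (M1), and then (M5) with $\theta=\pi/2$. The resulting vector is $(1+u^2)^{-1}\chi_x\oplus f_x$, where the flagged part satisfies $\|f_x\|^2\le\min\{1,2u^2\}$.

Attach a pointer to $f_x$ by (M3). Then apply the phase $e^{\mathrm ikp^2}$ to both parts, using (M2) on the first part and (M4) with $c=0$ on the second. For $k<K$, these last steps have action

$$\frac{k^2(4p^3+p^2/m)}{(1+u^2)^2}+\|f_x\|^2\Big(\frac p{4\tau^2}+4k^2p(p^2+\tau^2)\Big)=O\Big(\frac{p^2}{m(p^2+\tau^2)^2}+\frac{p^3}{\tau^4}\Big).$$

The whole motion has duration $4$. It prepares $e^{\mathrm ikp^2}$ times a vector that does not depend on $k$. Its action summed over all labels is

$$O\big(m^2+S(\tau)/m+Y/\tau^4\big)=O\big(Z^{2/3}+Y/\tau^4\big).$$

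Finish as in the previous proof. ∎

### 6.1 Deferred proofs of technical lemmas

*Proof of Lemma 6.1.* Write $u'=p'/\tau$, $r=\rho/\tau$, $g=1+u^2$ and $g'=1+u'^2$. Then $gg'\langle\varphi_x,\varphi_y\rangle=1+r^2(2+uu')$. Define

$$\Phi(u,u')=(u+r)(2+u'^2)+r^2(u-u').$$

The key identity is

$$2gg'\big(\langle\varphi_x,\varphi_y\rangle-1\big)=(r-u)\Phi(u,u')+(r-u')\Phi(u',u).\tag{4}$$

Both sides expand to $r^2(4+2uu')-2(u^2+u'^2+u^2u'^2)$.

Let $\mathsf c=\cos(s\theta)$ and $\mathsf s=\sin(s\theta)$. Take $\psi_x=\chi_x\otimes(\mathsf c\oplus\mathsf s\,\varphi_x)$. In the same four summands, take

$$w_x=\frac\theta{\tau g}\Big(\mathsf s\,\frac{\omega_x}\tau\ \oplus\ \mathsf c\,\frac{\omega_x}\tau\ \oplus\ \frac{\mathsf c\,u}{\sqrt2}\,\chi_x\otimes\tilde x\ \oplus\ (-\mathsf c)\,\chi_x\otimes\tilde x\Big).$$

By (3),

$$\langle w_x,\psi_y\rangle=\frac{\theta\,\mathsf{sc}}{\tau gg'}\,\Phi(u,u')\,\langle\chi_x,\chi_y\rangle.$$

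The formula for $\langle\psi_x,w_y\rangle$ is the same with $\Phi(u',u)$. The left side of (2) is $2\theta\,\mathsf{sc}\,(\langle\varphi_x,\varphi_y\rangle-1)\langle\chi_x,\chi_y\rangle$, so (4) gives (2). Finally,

$$p\|w_x\|^2\le\frac{\theta^2p}{\tau^2g^2}\Big(\frac p{m\tau^2}+5u^2+\frac{u^4}2\Big)\le\theta^2\Big(\frac{p^2}{m\tau^4g^2}+\frac{5p^3}{\tau^4}\Big).\qquad∎$$

## 7 Top-level algorithm

**Algorithm 1.**

1. Obtain $X$ from Lemma 4.2 with $k=2$ and $\theta=0$.
2. Let $\tau\le1$ be the largest power of $1/2$ with $\tau^2\le\varepsilon X/C_1$.
3. If $X\ge\tau$, obtain $c$ and $\hat\sigma$ from Lemma 4.7, and return the estimate of Lemma 4.5.
4. Otherwise, obtain $Y$ from Lemma 4.2 with $k=3$ and $\theta=\tau^{8/3}$. Obtain $Z$ from Lemma 4.8, and return the estimate of Lemma 4.6.

*Proof of Lemma 4.9.* With probability at least $0.96$, every procedure that is called succeeds. Assume this happens. Then $\tau^2\le\varepsilon P$, so the output is correct. Also $\tau^2=\Omega(\varepsilon P)$, so (1) holds up to a constant factor for this $\tau$.

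Step 1 costs $O(P^{-1/3})=O(\tau^{-2/3})$.

In step 3 we have $P=\Omega(\tau)$, so the minimum in (1) is $\Omega(1/\tau)$. The step costs $O(\sigma/\tau^2+1/\tau)=O(Q)$.

In step 4 we have $P<\tau$, so the minimum in (1) is $P/\tau^2$. Finding $Y$ costs $O(\tau^{-2/3})$. Moreover, $\sqrt Y/\tau^2=O((\sigma+P)/\tau^2+\tau^{-2/3})=O(Q)$ and $Z^{1/3}=O(Q)$.

Lemma 4.1 completes the proof. ∎

## 8 Finding an advice when $\|\mu\|_2$ is large

*Proof of Lemma 4.7.* Two samples agree with probability $P$. Amplitude estimation therefore gives $c\in[0,1]$ with $|c-P|\le2\tau$. Put

$$\sigma_c^2=\sum_i\mu(i)(\mu(i)-c)^2=\sigma^2+(P-c)^2.$$

Prepare $\phi$. On a second register, apply $U$, mark whether the two labels agree, and apply $U^*$. When the first label is $i$, the amplitude of "marked, with the second register in $|0\rangle$" is $\mu(i)$. An equal superposition with a circuit of amplitude $-c$, followed by a Hadamard gate on the selecting qubit, gives amplitude $(\mu(i)-c)/2$.

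This circuit succeeds with probability $\sigma_c^2/4$. Amplitude estimation gives $\hat\sigma\in[\sigma_c,\sigma_c+4\tau]$ with $O(1/\tau)$ queries, and $\sigma_c\le\sigma+2\tau$. ∎

## 9 Finding an advice when $\|\mu\|_2$ is small

*Proof of Lemma 4.8.* Let $\tau=2^{-J}$ and $\tau_j=2^{-j}$. Define

$$K_j=1+2\tau_j^2S(\tau_j)=1+\sum_ih(\mu(i)/\tau_j),\qquad h(u)=\frac{2u^2}{(1+u^2)^2}.$$

Since $h(u)\le u$, we have $1\le K_0\le2$. Since $h(2u)/h(u)\in[1/4,4]$ for $u>0$, we have $K_j/K_{j-1}\in[1/4,4]$. We compute numbers $\hat K_j\in[K_j,2K_j]$ in order, starting with $\hat K_0=2$.

Suppose that $\hat K_{j-1}$ is valid. Put $\lambda=1/(4\hat K_{j-1})$, so that $1/32\le\lambda K_j\le1$. Run (M1) and (M5) at scale $\tau_j$, with $m=\tau_j^{-2/3}$ and $\sin^2\theta=\lambda$. We have $\theta^2\le3\lambda$ and $\lambda S(\tau_j)\le\tau_j^{-2}$, so the total action is $O(\tau_j^{-4/3}+Y/\tau_j^4)$. Lemma 4.4 prepares the product state, to any constant accuracy, with $O(\tau_j^{-2/3}+\sqrt Y/\tau_j^2)$ queries.

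Measure which summand each label occupies, and count the labels in the middle summand of $\varphi_x$. In the exact state, this count is a sum of independent indicators with total mean $\lambda(K_j-1)\le1$. Its variance is therefore at most $1$.

A constant number of sufficiently accurate repetitions estimates this mean within $1/100$ with probability $0.9$. This gives $\tilde K\in(1\pm\frac13)K_j$, and $\hat K_j=\max\{1,\frac32\tilde K\}$ is then valid.

Take the median of $O(J-j+1)$ such estimates, so that stage $j$ fails with probability at most $2^{j-J}/200$. All stages succeed with probability at least $0.99$. The total cost is

$$O\Big(\sum_{j\le J}(J-j+1)\big(\tau_j^{-2/3}+\sqrt Y/\tau_j^2\big)\Big)=O\big(\tau^{-2/3}+\sqrt Y/\tau^2\big).$$

Return $Z=\hat K_J/\tau^2$. ∎

*Proof of Theorem 1.3.* Let $\mu$ give mass $n^{-3}$ to each label in a set $A$ of size $n$, and spread the rest evenly over $n^6$ labels. Let $\varepsilon=1/n$. Then $\sqrt{\varepsilon P}=\Theta(n^{-3})$, $\|\mu\|_3^3=\Theta(n^{-8})$ and $Q=\Theta(n^{7/3})$.

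Modify Algorithm 1 to skip step 3 and always run step 4. In Lemma 4.8, leave the labels in $A$ idle, so that $Z$ accounts only for the other labels. In Lemma 4.6, use (M3) and (M4), with $c=0$, directly on the labels in $A$. Since $p/\tau^2\le p^3/\tau^4+1/\tau$, these labels have total action $O(Y/\tau^4+n/\tau)$ on every input.

Adding $O(\sqrt{n/\tau})$ to the budget therefore keeps the algorithm correct on all inputs. On $\mu$, a successful run has $Z=O(n^6)$ and costs $O(n^2)$. Apply Lemma 4.1. ∎

## 10 Tools for the lower bound

From now on $\tau=\sqrt{\varepsilon P}$. Call $\nu$ *far* if $|\|\nu\|_2^2-P|\ge3\tau^2$. Since $\varepsilon\le1/4$, no output is correct for both $\mu$ and a far $\nu$.

**The test.** Assume $q_0<\infty$, and let $q=\lfloor12q_0\rfloor$. Run the estimator, and accept if it halts within $q$ queries with an output in $(1\pm\varepsilon)P$. By Markov's inequality, this test accepts distributions congruent to $\mu$ with probability at least $7/12$. It accepts far distributions with probability at most $1/3$. We regard it as a unitary $q$-query algorithm followed by one measurement.

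Far distributions exist, so $q\ge1$. All the claimed bounds are $O(1)$ when $\tau>10^{-5}$, so we assume $\tau\le10^{-5}$.

**Canonical oracles.** With one extra garbage qubit we can make every state $\phi$ below orthogonal to $|0\rangle$. We use the self-inverse oracle $U_\phi=I-(|0\rangle-\phi)(|0\rangle-\phi)^*$. Since $\|U_\phi-U_{\phi'}\|\le3\|\phi-\phi'\|$, replacing $\phi$ by $\phi'$ changes the acceptance probability by at most $6q\|\phi-\phi'\|$.

**Overlap.** If two acceptance probabilities $a,a'$ differ by at least $1/10$, then

$$\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\sqrt{1-(a-a')^2}\le1-\tfrac1{200}.\tag{5}$$

**Choosing a far distribution.** As in [Ada26], we avoid cancellation by trying more than one step size. For any vector $d$, we have $\|\mu+2d\|_2^2-2\|\mu+d\|_2^2+P=2\|d\|_2^2$. Hence, when both $\mu+d$ and $\mu+2d$ are distributions,

$$\|d\|_2\ge3\tau\quad\Longrightarrow\quad\mu+d\ \text{ or }\ \mu+2d\ \text{ is far}.\tag{6}$$

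## 11 An $\Omega(\sqrt{t_\mu}/\varepsilon)$ lower bound

We apply the perturbation of [Ada26] to amplitudes instead of masses.

*Proof of Lemma 4.10.* We may assume that $s_0=12\tau^2/\sigma\le1$. Let $f(i)=(\mu(i)-P)/\sigma$, which has mean $0$ and variance $1$ under $\mu$. The vector

$$\phi_s=(1+s^2)^{-1/2}\sum_i\sqrt{\mu(i)}\,(1+sf(i))\,|i\rangle$$

is a unit vector with $\|\phi_s-\phi_0\|\le|s|$. Let $\nu_s$ be its label distribution.

The function $(1+s^2)^2(\|\nu_s\|_2^2-P)$ is a polynomial of degree at most $4$, and its derivative at $0$ is $4\sigma$. By Bernstein's inequality for polynomials, its absolute value is at least $s_0\sigma=12\tau^2$ at some $s\in[-s_0,s_0]$. This $\nu_s$ is far, so $6qs_0\ge1/4$. ∎

## 12 An $\Omega(1/\tau)$ lower bound for heavy distributions

*Proof of Lemma 4.11.* Suppose first that some mass exceeds $1/2$, so that $P\ge1/4$. Mix $\mu$ with a new element of weight $\delta=12\tau^2$. This lowers the collision probability by $\delta(2P-\delta(1+P))\ge3\tau^2$. It moves the vector $\sum_i\sqrt{\mu(i)}|i\rangle$ by at most $\sqrt{2\delta}$. Hence $q=\Omega(1/\tau)$.

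Otherwise we use Ambainis's adversary argument [Amb02]. Draw $h\sim\mu_H$, and let $\mu_{\neg h}$ be $\mu$ conditioned on avoiding $h$. By (6), there is $\delta_h\in\{3\tau,6\tau\}$ for which $\nu_h=\mu+\delta_h(\mu_{\neg h}-e_h)$ is far.

Independently draw a string $y\sim\mu^n$. Form $y'$ by replacing each occurrence of $h$, independently with probability $\delta_h/\mu(h)$, by a fresh sample from $\mu_{\neg h}$. Given $h$, we have $y'\sim\nu_h^n$. For every position $z$,

$$\Pr[y_z\ne y'_z\mid y]\le\frac{6\tau}{\mu(H)}\le24\tau,\qquad\Pr[y_z\ne y'_z\mid y',h]\le\frac{\delta_h}{1-\mu(h)}\le24\tau.$$

Run the test on the canonical oracle of $n^{-1/2}\sum_z|y_z\rangle|z\rangle$, and likewise for $y'$. Each call takes two queries to the string. As $n\to\infty$, rescaling the block of each label moves these states by $o(1)$ in probability and makes their label distributions exactly $\mu$ and $\nu_h$. The two acceptance probabilities therefore differ by at least $1/4-o(1)$.

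Let $F_y$ be the state of the test, and let $\Pi_z$ project onto querying position $z$. By Cauchy–Schwarz, a string query changes $\mathbb E\langle F_y,F_{y'}\rangle$ by at most

$$2\,\mathbb E\sum_z\mathbf 1[y_z\ne y'_z]\,\|\Pi_zF_y\|\,\|\Pi_zF_{y'}\|\le48\tau.$$

This overlap starts at $1$. By (5), it ends with absolute value at most $1-1/200$. Hence $q=\Omega(1/\tau)$. ∎

## 13 An $\Omega((\tau^{-2}+S(\tau))^{1/3})$ lower bound for light distributions

### 13.1 Deleting elements

In this subsection $\mu$ is an arbitrary distribution. Let $D$ and $T$ be disjoint subsets of its support such that

$$\mu(T)\ge\beta>0,\qquad b:=\max_{j\in T}\mu(j)\le\min_{i\in D}\mu(i).$$

For $R\subseteq D$, let $\mu^R$ be the distribution obtained by deleting $R$ and distributing its mass proportionally over $T$. For a labelling $\pi:\operatorname{supp}\mu\to[L]$ and $\nu\in\{\mu,\mu^R\}$, put $\phi^\nu_\pi=\sum_i\sqrt{\nu(i)}\,|\pi(i)\rangle$.

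**Lemma 13.1.** *Let $R\subseteq D$ be random, with $\lambda_i=\Pr[i\in R]>0$ for $i\in D$. Put $\Lambda=\sum_{i\in D}\lambda_i^2\mu(i)^2$. Suppose that for all large $L$, some $q$-query algorithm distinguishes the canonical oracles of $\phi^\mu_\pi$ and $\phi^{\mu^R}_\pi$ with advantage at least $1/10$, for a uniformly random injection $\pi$. Then $q^3\Lambda=\Omega(\beta^2)$.*

We first set up the comparison of the two runs. Let $\pi$ be a uniformly random *function*, which is injective with probability $1-o(1)$. Here $o(1)$ refers to $L\to\infty$, uniformly over algorithms. For non-injective $\pi$ we define the oracle by the same formula. It need not be unitary. However, all vectors below have norms bounded independently of $\pi$, $L$ and the algorithm, so these labellings contribute only $o(1)$.

A *$\mu$-state* is a vector-valued function $F$ of the labels of $\operatorname{supp}\mu$, with $\|F\|^2=\mathbb E_\pi\|F(\pi)\|^2$. Write its orthogonal (Efron–Stein) decomposition as $F=\sum_AF_A$. The component $F_A$ depends only on the labels of $A$ and has mean zero in each of them. The *degree* of $F$ is the largest $|A|$ with $F_A\ne0$. This is the decomposition behind compressed oracles [Zha19].

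For a tuple $\mathbf i=(i_1,\dots,i_m)$ without repetitions and labels $\boldsymbol\ell\in[L]^m$, define

$$F_m(\mathbf i,\boldsymbol\ell)=\frac{F_{\{i_1,\dots,i_m\}}\big(\pi(i_1)=\ell_1,\dots,\pi(i_m)=\ell_m\big)}{\sqrt{m!\,\mu(i_1)\cdots\mu(i_m)}}.$$

Set $F_m=0$ on tuples with repetitions. Then $\|F\|^2=\sum_m\mathbb E\|F_m(\mathbf i,\boldsymbol\ell)\|^2$, where $\mathbf i\sim\mu^m$ and $\boldsymbol\ell$ is uniform. Define $G_m$ for a $\nu$-state $G$ in the same way.

Fix a coupling of $\mu$ and $\nu$, and let $(i_r,j_r)$, for $r\ge1$, be independent draws from it. Define a map $V$ from $\nu$-states to $\mu$-states by

$$(VG)_m(\mathbf i,\boldsymbol\ell)=\mathbf 1[\mathbf i\text{ has no repetition}]\;\mathbb E[G_m(\mathbf j,\boldsymbol\ell)\mid\mathbf i].$$

By Jensen's inequality $V$ is a contraction. It fixes constant states and commutes with workspace operators that do not depend on $\pi$. Its adjoint is the same construction in the opposite direction. Finally, let $(M_\nu G)(\pi)=\phi^\nu_\pi\otimes G(\pi)$.

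**Lemma 13.2** (Technical lemma). *For a bounded $\mu$-state $F$ and a bounded $\nu$-state $G$, the quantity $|\langle F,(M_\mu V-VM_\nu)G\rangle|$ is at most $o(1)$ plus*

$$\sum_{m\ge1}\mathbb E\Big[f_m(\mathbf i)\Big(\mathbf 1[j_1\in\{j_2,\dots,j_m\}]\,g_{m-1}(j_2,\dots,j_m)+\sqrt m\,\big|\sqrt{\mu(i_1)}-\sqrt{\nu(j_1)}\big|\,g_m(\mathbf j)\Big)\Big].$$

*Here $f_m\ge0$ is determined by $(\mu,F)$, and $g_m\ge0$ by $(\nu,G)$. Each vanishes on tuples with repetitions and when $m$ exceeds the degree of its state. Moreover, $\sum_m\mathbb Ef_m^2\le\|F\|^2+o(1)$ and $\sum_m\mathbb Eg_m^2=\|G\|^2$.*

*Proof of Lemma 13.1.* Given $R$, put $\nu=\mu^R$ and use the following coupling. Draw $i\sim\mu$. If $i\notin R$, let $j=i$. Otherwise draw $j\sim\mu_T$.

Let $F$ and $G$ be the states of the algorithm in the two runs. We track $\mathbb E_R\langle F,VG\rangle$. It starts at $1$, and the gates between queries do not change it. Since $V$ is a contraction that commutes with the final measurement, (5) bounds its final absolute value by $1-1/200+o(1)$. It therefore suffices to show that one query changes it by $O(\sqrt{q\Lambda}/\beta)+o(1)$.

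Write the query as $U_\mu=I-C_\mu C_\mu^*$. Here $C_\mu$ tensors its argument with $|0\rangle-\phi^\mu_\pi$ and with a control qubit in state $|1\rangle$. Up to sign and $o(1)$, the change is $\mathbb E_R\langle U_\mu F,(U_\mu V-VU_\nu)G\rangle$. We have

$$VU_\nu-U_\mu V=(C_\mu V-VC_\nu)\,C_\nu^*+C_\mu\,(V^*C_\mu-C_\nu V^*)^*.$$

The terms involving $|0\rangle$ cancel in both differences. The change is thus bounded by two expressions of the form in Lemma 13.2, the second with $\mu$ and $\nu$ exchanged. All states in these expressions have norm $O(1)$ and degree $O(q)$. The $\mu$-states do not depend on $R$.

Below, $f$ denotes a function of the $i$-coordinates that does not depend on $R$, and $g$ denotes a function of $R$ and the $j$-coordinates. Both are nonnegative and vanish when their arguments repeat. Put

$$\Lambda_R=\sum_{i\in R}\lambda_i\mu(i)^2,\qquad\|f\|^2=\mathbb Ef^2,\qquad|g|^2=\mathbb E[\Lambda_R\,g^2].$$

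Note that $\mathbb E\Lambda_R=\Lambda$. We use two properties of the coupling. First, $R$ is independent of $\mathbf i$. Second, given $R$ and $\mathbf j$, the coordinates $i_r$ are independent, and each equals a given $i\in R$ with probability at most $\mu(i)/\beta$. By Cauchy–Schwarz, these imply

$$\mathbb E\big[\mathbf 1_{i_1\in R}\sqrt{\mu(i_1)}\,fg\big]\le\mathbb E\Big[\frac{\mathbf 1_{i_1\in R}}{\lambda_{i_1}}f^2\Big]^{1/2}\,\mathbb E\big[\mathbf 1_{i_1\in R}\,\lambda_{i_1}\mu(i_1)\,g^2\big]^{1/2}\le\frac{\|f\|\,|g|}{\sqrt\beta}.\tag{7}$$

There are three kinds of term to bound.

*Change of mass.* If $i_1\in R$, then $\nu(j_1)\le b/\beta$. Hence $|\sqrt{\mu(i_1)}-\sqrt{\nu(j_1)}|\le\sqrt{\mu(i_1)/\beta}$, and by (7) this case contributes at most $\sqrt m\,\|f\|\,|g|/\beta$.

If $i_1\notin R$, the difference is at most $\sqrt b\,\mu(R)/\beta$. Summing over $m=O(q)$ for each fixed $R$, this case contributes $O(\sqrt{qb}\;\mathbb E\mu(R)/\beta)$ in total. That is $O(\sqrt{q\Lambda}/\beta)$, because $\mathbb E\mu(R)=\sum_{i\in D}\lambda_i\mu(i)\le\sqrt{|D|\Lambda}$ and $b|D|\le1$.

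*Repetition in $\mathbf j$.* The term is $\mathbb E\big[\mathbf 1[j_1\in\{j_2,\dots,j_m\}]\,f(\mathbf i)\,g(j_2,\dots,j_m)\big]$.

Suppose $i_1\in R$, and condition on everything except $j_1$. The repetition has probability at most $\min\{1,mb/\beta\}\le\sqrt{m\mu(i_1)/\beta}$. By (7), this case contributes at most $\sqrt m\,\|f\|\,|g|/\beta$.

Suppose $i_1\notin R$. Since $\mathbf i$ has no repetition, one of the events $\mathcal E_r=\{i_r\in R,\ j_r=i_1\}$ with $r\ge2$ must occur. We have $\Pr[\mathcal E_r\mid\mathbf i]\le\lambda_{i_r}b/\beta$ when $i_r\in D$, so

$$\sum_r\mathbb E\Big[\frac{\mathbf 1_{\mathcal E_r}f^2}{\lambda_{i_r}\mu(i_r)}\Big]\le\frac m\beta\|f\|^2.$$

Also, $i_1$ is independent of $R$ and of the other pairs, and $j_2,\dots,j_m$ are distinct whenever $g\ne0$. Hence

$$\sum_r\mathbb E\big[\mathbf 1_{\mathcal E_r}\lambda_{i_r}\mu(i_r)\,g^2\big]\le\mathbb E\Big[\sum_r\mu(j_r)\,\frac{\Lambda_R}\beta\,g^2\Big]\le\frac{|g|^2}\beta.$$

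By Cauchy–Schwarz, this case also contributes at most $\sqrt m\,\|f\|\,|g|/\beta$.

*Repetition in $\mathbf i$.* The term is $\mathbb E\big[\mathbf 1[i_1\in\{i_2,\dots,i_m\}]\,f(i_2,\dots,i_m)\,g(\mathbf j)\big]$. Since $\mathbf j$ has no repetition, only the event $\mathcal E=\{i_1\in R\cap\{i_2,\dots,i_m\}\}$ contributes. We have $\mathbb E[\mathbf 1_{\mathcal E}f^2/\lambda_{i_1}]\le\|f\|^2$ and

$$\mathbb E[\mathbf 1_{\mathcal E}\lambda_{i_1}\mid R,\mathbf j]\le m\sum_{i\in R}\lambda_i\big(\mu(i)/\beta\big)^2=m\Lambda_R/\beta^2.$$

So this term is again at most $\sqrt m\,\|f\|\,|g|/\beta$.

It remains to sum over $m=O(q)$. We have $\sum_m\|f_m\|^2=O(1)$ and $\sum_m|g_m|^2=O(\mathbb E\Lambda_R)=O(\Lambda)$. A final application of Cauchy–Schwarz gives $O(\sqrt{q\Lambda}/\beta)$. ∎

### 13.2 The hard distributions

*Proof of Lemma 4.12.* Let $A=\operatorname{supp}\mu\setminus H$, so that $\mu(A)>3/4$.

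**The term $\tau^{-2}$.** Let $*$ be a new element. By (6), the distribution $\nu=\mu+a(e_*-\mu_A)$ is far for some $a\in\{6\tau,12\tau\}$. Apply Lemma 13.1 to $\nu$, with $D=R=\{*\}$, $T=A$ and $\beta=1/2$. Since $\nu^R=\mu$, we get $q^3=\Omega(\tau^{-2})$.

**Choosing $D$ and $T$.** Write $S=S(\tau)$ and $S_D=\sum_{i\in D}\min\{\mu(i)^2/\tau^4,\mu(i)^{-2}\}$. Note that $S_D$ is at least the contribution of $D$ to $S$. We claim that there are sets $D,T$ as in Section 13.1 with $\mu(T)\ge1/50$, $S_D=\Omega(S)$, and

$$\big|\|\mu^R\|_2^2-P\big|\ge\tfrac13\sum_{i\in R}\mu(i)^2\qquad\text{for every }R\subseteq D.\tag{8}$$

With $r=\mu(R)/\mu(T)$, we have

$$\|\mu^R\|_2^2-P=(2r+r^2)\sum_{j\in T}\mu(j)^2-\sum_{i\in R}\mu(i)^2.\tag{9}$$

Let $b_0$ be the least number such that the elements of mass at most $b_0$ have total mass at least $1/4$. Then $b_0<6\tau$. The elements of mass below $8b_0$ contribute at most $8b_0/\tau^4$ to $S$.

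First consider $D=\{i:\mu(i)\ge8b_0\}$ and $T=\{i:0<\mu(i)\le b_0\}$. Here $r\le3$, so the first term of (9) is at most $5b_0\mu(R)\le\frac58\sum_{i\in R}\mu(i)^2$. Thus (8) holds. This choice proves the claim in two cases:

- The set $D$ contributes at least $S/2$ to $S$.
- The elements with masses in $[b_0,8b_0)$ have total mass at most $1/4$. Then those with masses in $[8b_0,6\tau)$ have total mass at least $1/4$. Hence $S_D=\Omega(b_0/\tau^4)$, and so $S\le S_D+8b_0/\tau^4=O(S_D)$.

In the remaining case, $S\le16b_0/\tau^4$, and the range $[b_0,8b_0)$ carries mass greater than $1/4$. Split this range into six intervals of ratio $\sqrt2$. One of them carries mass greater than $1/24$. Its elements have masses below $48\tau$, so they can be divided into a lighter part $T$ and a heavier part $D$, each of total mass at least $1/50$.

Then $S_D=\Omega(b_0/\tau^4)=\Omega(S)$. The first term of (9) is at least $2\mu(R)\min_{j\in T}\mu(j)\ge\sqrt2\sum_{i\in R}\mu(i)^2$. So (8) holds, and the claim is proved.

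**The term $S$.** If $\tau^2S_D<50$, the bound $q^3=\Omega(\tau^{-2})$ already suffices. Otherwise, put each $i\in D$ into $R$ independently with probability

$$\lambda_i=\frac{50\min\{1,\tau^2/\mu(i)^2\}}{\tau^2S_D}.$$

The sum $\sum_{i\in R}\min\{\mu(i)^2/\tau^2,1\}$ has mean $50$ and variance at most $50$. By Chebyshev's inequality, it is at least $9$ with probability at least $0.97$. In that event $\mu^R$ is far, by (8).

The test therefore has advantage at least $1/4-0.03$. Since $\Lambda=2500/S_D$, Lemma 13.1 gives $q^3=\Omega(S_D)=\Omega(S)$. ∎

*Proof of Lemma 4.13.* Suppose $\mu(H)\ge1/4$. By (1) and $S\le\tau^{-3}$, we have $Q\le\sigma/\tau^2+3/\tau$. Lemmas 4.10 and 4.11 give the result.

Suppose $\mu(H)<1/4$, and put $P'=\sum_{i\notin H}\mu(i)^2$. By Cauchy–Schwarz,

$$\tfrac34P-P'\le\sum_{i\notin H}\mu(i)(P-\mu(i))\le\sigma.$$

Also $P'\le37^2\tau^4S$ and $\tau^2S\le S^{1/3}$. Hence $P/\tau^2=O(\sigma/\tau^2+S^{1/3})$, so the middle term of (1) is dominated by the other two. Lemmas 4.10 and 4.12 give the result. ∎

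### 13.3 Deferred proofs of technical lemmas

*Proof of Lemma 13.2.* The function $|\pi(j)\rangle\otimes G_A$ depends only on the labels of $A\cup\{j\}$. It has mean zero in each label of $A\setminus\{j\}$. Its mean over $\pi(j)$ is an average of $L$ orthogonal bounded vectors, so it has norm $O(L^{-1/2})$. Up to $o(1)$, the function therefore equals its own component at $A\cup\{j\}$.

Let the subscript $-r$ omit the $r$th coordinate. For $\mathbf j$ without repetitions we obtain, uniformly,

$$(M_\nu G)_m(\mathbf j,\boldsymbol\ell)=\sum_{r=1}^m|\ell_r\rangle\otimes\Big(\frac{G_{m-1}(\mathbf j_{-r},\boldsymbol\ell_{-r})}{\sqrt m}+\sqrt{\nu(j_r)}\,G_m(\mathbf j,\boldsymbol\ell)\Big)+o(1).$$

Apply the same formula to $M_\mu(VG)$, and subtract $V(M_\nu G)$. For $\mathbf i$ without repetitions, $((M_\mu V-VM_\nu)G)_m(\mathbf i,\boldsymbol\ell)$ equals $o(1)$ plus

$$\sum_{r=1}^m|\ell_r\rangle\otimes\mathbb E\Big[\frac{\mathbf 1[\mathbf j\text{ has a repetition}]}{\sqrt m}\,G_{m-1}(\mathbf j_{-r},\boldsymbol\ell_{-r})+\big(\sqrt{\mu(i_r)}-\sqrt{\nu(j_r)}\big)\,G_m(\mathbf j,\boldsymbol\ell)\ \Big|\ \mathbf i\Big].$$

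The first term can be nonzero only if the repetition involves $j_r$.

Take the inner product with $F_m$, and average over $\mathbf i$ and $\boldsymbol\ell$. By symmetry, all $m$ values of $r$ contribute equally. Cauchy–Schwarz in $\boldsymbol\ell$ gives the stated bound, with

$$f_m(\mathbf i)^2=m\,\mathbb E_{\boldsymbol\ell}\big\|(\langle\ell_1|\otimes I)F_m(\mathbf i,\boldsymbol\ell)\big\|^2,\qquad g_m(\mathbf j)^2=\mathbb E_{\boldsymbol\ell}\|G_m(\mathbf j,\boldsymbol\ell)\|^2.$$

By symmetry again, $\mathbb Ef_m^2=\mathbb E\sum_r\|(\langle\ell_r|\otimes I)F_m\|^2$. When the labels $\ell_r$ are distinct, the inner sum is at most $\|F_m\|^2$. They are distinct with probability $1-o(1)$, and $F_m$ is bounded. Hence $\sum_m\mathbb Ef_m^2\le\|F\|^2+o(1)$. ∎
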